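# The Limits of Information Design in Causal Multi-Task Demand Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

We study what a meta-learner may be told about a task's $K$ demand observations when the same observations must also supervise it. Gupta and Kamble (2026) hide a pair of outcomes chosen from covariates and prices, and prove that their loss allows nothing to be added to this information set. This leaves open whether a different information set is better.

We characterize all information sets that can be trained with an unbiased loss, and measure each by the variance of the causal parameter that it explains. For $K\le3$, hiding the best fixed pair is optimal among all of them. For every $K\ge4$, one trainable bit can explain almost all of the variance while every valid rule for hiding two outcomes explains almost none. Under the original loss, the largest possible gain over a fixed pair is exactly a factor $\binom K2$ for $K\ge7$. Under general losses, with bounded parameters, masking can retain as little as $4^{-K}K^{O(1)}$ of the variance when the best design explains a constant share. The base $4$ is sharp.

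## 1 Introduction

A retailer typically sees each store or product at only a few prices, and those prices reflect demand conditions that the analyst does not observe. Learning across these tasks is attractive, but no task comes labeled with its true demand curve. The same few observations must serve as both input and supervision.

Gupta and Kamble (2026) treat this as a problem of information design. Their method, DCMOML, shows the learner all prices and all outcomes except two, and supervises it with one of the hidden outcomes at random. Their Theorem 1 shows that the learner then targets the conditional mean of the causal parameter. Their Theorem 2 shows that the loss can fail once anything about the hidden outcomes is added.

An information set that cannot be enlarged need not be the best one. The hidden pair could depend on the visible outcomes, or the input could be a summary that hides no pair at all. How much can such designs gain? Our contributions are as follows.

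1. **Characterization.** Under the two-point query loss, the valid designs are those that hide a pair in a missing-at-random fashion. Under arbitrary unbiased losses, they are those whose message probabilities are sums of functions of $K-2$ outcomes. We give an explicit loss for every design in this larger class (Theorem 1).
2. **A threshold at four prices.** With $K\le3$, no design improves on DCMOML with its best pair. With $K\ge4$, masking can lose essentially all the trainable information (Theorem 2).
3. **Sharp bounds on the gain.** Outcome-dependent masks gain at most a factor $\binom K2$, which is best possible for $K\ge7$ (Theorem 3). For bounded parameters, the worst-case gap between masks and general designs is $4^K$, up to polynomial factors (Theorem 4).

The main technical step is the example in Theorem 4. It rests on a family of consistent marginal distributions whose every signed extension has nearly the largest possible norm.

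## 2 Related Work

**Learning from held-out outcomes.** Regressing one noisy measurement on the others underlies Aurora (Ignatiadis et al., 2023) and Noise2Self (Batson and Royer, 2019); Tachella and Davies (2026) survey such losses. The closest work is Gupta and Kamble (2026). Their maximality theorem compares DCMOML with its own refinements under one loss. We compare it with all designs under all unbiased losses.

**Random-coefficient panels.** Under additional regularity conditions, deconvolution identifies the distribution of random coefficients (Arellano and Bonhomme, 2012; Botosaru and Powell, 2026). Those arguments are nonlinear in the law of the data. Our limits concern training by a loss averaged over tasks, and are not statements of non-identification.

**Missing data and unbiased estimation.** Our masks are missing-at-random mechanisms (Rubin, 1976). Gill et al. (1997) observed that such mechanisms need not be sequential. The necessity arguments in Theorem 1 are in the spirit of Hoeffding's (1977) analysis of unbiased estimation under moment constraints.

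**Low-order functions and marginal problems.** The example in Theorem 2 uses the degree-two "not all equal" function of Nisan and Szegedy (1994). The duality between low-degree functions and locally indistinguishable distributions is developed by Bogdanov et al. (2016) and Huang and Viola (2022). Consistent marginals may have no joint distribution (Vorob'ev, 1962), but they always have a signed extension (Abramsky and Brandenburger, 2011; Gladkov et al., 2022). To force that extension to be large, we borrow the device of unwinding induced cycles from Hubička et al. (2022); see also Otto (2012). We are not aware of an earlier proof of the resulting norm bound, Lemma 3.

## 3 Model

**Tasks and Demand.** We use the model of Gupta and Kamble with $K\ge2$ distinct, pre-committed prices, as in their synthetic study. Prices may depend arbitrarily on the task's demand parameter, but not on its shocks. We condition throughout on the covariates and prices, which the learner always sees, and suppress the task index:
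$$
D_k=P_k^\top\Theta+\epsilon_k,\qquad P_k=(1,p_k)^\top,\qquad k\in[K].
$$
A *process* is a joint law under which $\Theta,\epsilon_1,\dots,\epsilon_K$ are independent and square integrable and the shocks have mean zero. As in the original model, the shocks need not be identically distributed. Confounding leaves the conditional law of $\Theta$ unrestricted. Every result below holds for every vector of distinct prices.

**Information Designs.** A *design* is a Markov kernel $Q(\cdot\mid d)$ that turns the outcome vector $D=d$ into a message $W$. The learner targets $\mathbb E[\Theta\mid W]$. The *value* of the design is
$$
V(Q)=\mathbb E\big\|\mathbb E[\Theta\mid W]-\mathbb E\Theta\big\|^2 .
$$
Write $\operatorname{Var}\Theta=\mathbb E\|\Theta-\mathbb E\Theta\|^2$. The design's Bayes floor, the least mean squared error attainable from $W$, is then $\operatorname{Var}\Theta-V(Q)$. A *garbling* of a design applies a further kernel to its message, and cannot increase its value.

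**Definition 1 (Trainability).** A design is *trainable* if for every bounded measurable predictor $g$ there is a statistic $\ell_g(D)$ such that, under every process,
$$
\mathbb E\,\ell_g(D)=\mathbb E\|g(W)-\Theta\|^2+c .
$$
The constant $c$ may depend on the process but not on $g$.

Thus the population loss of a trainable design is minimized by the predictor closest to the causal target.

## 4 Baseline Designs

**Fixed Pairs.** DCMOML fixes a pair $A\subseteq[K]$ and sends $D^{-A}=(D_k)_{k\notin A}$. Its target is $m_A=\mathbb E[\Theta\mid D^{-A}]$. Let $V_{\rm fix}$ be the value of the best pair for the process at hand.

**Outcome-Dependent Masks.** A *mask* is a family of measurable functions $q_A\ge0$, indexed by pairs, such that $\sum_Aq_A(d)=1$ for all $d$ and $q_A$ does not depend on the coordinates in $A$. It selects $A$ with probability $q_A(D)$ and sends $(A,D^{-A})$. For instance, one may open outcomes one at a time, adaptively, until two remain. Appendix A shows that this can help even with i.i.d. Gaussian shocks.

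Because $q_A$ is a function of $D^{-A}$, the target is still $m_A$ when $A$ is selected. The value of the mask is therefore
$$
\sum_A\mathbb E\big[q_A(D)\,\|m_A-\mathbb E\Theta\|^2\big].\tag{1}
$$
Let $V_{\rm mask}$ be the supremum of (1) over masks.

**Two-Point Supervision.** A *two-point design* is any design whose message names a pair $A(W)$. A query $\kappa$ is then drawn uniformly from $A(W)$ and withheld from the learner. Following Gupta and Kamble, we call the design *uniformly valid* if, under every process, $\mathbb E[\Theta\mid W]$ is the almost surely unique minimizer of $\mathbb E[(D_\kappa-P_\kappa^\top g(W))^2]$.

## 5 Designs Without a Mask

Take $K=4$, and let $x_k=\pm1$ record whether $D_k$ exceeds a threshold. Consider the message
$$
W=\mathbf 1\{x_1=x_2=x_3\}=\tfrac14(1+x_1x_2+x_1x_3+x_2x_3).
$$
No two outcomes suffice to certify that $W=1$. Yet each term on the right ignores two outcomes, and the line through those two can stand in for $\Theta$. Hence $\mathbb E[W\Theta]$ has an unbiased estimator.

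### 5.1 The loss

A function on a product of $K$ sets has *order at most $K-2$* if it is a sum of functions that each ignore two coordinates. Let $d^{M\to0}$ be $d$ with the coordinates in $M$ set to zero. Lemma 1 shows that every such function satisfies
$$
q(d)=\sum_{|M|\ge2}c_M\,q(d^{M\to0}),\qquad c_M=(-1)^{|M|}(|M|-1).\tag{2}
$$
The total weight in this formula is
$$
\Lambda_K=\sum_{|M|\ge2}|c_M|=(K-2)2^{K-1}+1 .
$$

Let $\widetilde\Theta_M$ be the least-squares fit to the observations in $M$, and put $\bar g(d)=\int g(w)\,Q(dw\mid d)$. Our loss is
$$
\ell_g(D)=\int\|g(w)\|^2\,Q(dw\mid D)-2\sum_{|M|\ge2}c_M\,\bar g(D^{M\to0})^\top\widetilde\Theta_M .\tag{3}
$$

### 5.2 Main results: Characterization, Optimality, and Separation

All proofs are in Appendix B.

**Theorem 1 (Characterization).**

1. *A two-point design is uniformly valid if and only if, for every pair $A$ and measurable $B\subseteq\{w:A(w)=A\}$, the probability $Q(B\mid d)$ does not depend on the coordinates in $A$. Every such design is a garbling of a mask.*
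2. *A design is trainable if and only if $Q(B\mid\cdot)$ has order at most $K-2$ for every measurable $B$. In that case the loss (3) satisfies Definition 1.*

Let $V_{\rm all}$ be the supremum of the value over trainable designs. Masks are trainable, so
$$
V_{\rm fix}\le V_{\rm mask}\le V_{\rm all}\le\operatorname{Var}\Theta .
$$

**Theorem 2 (Threshold at four prices).**

1. *If $K\le3$, every trainable design is a garbling of DCMOML with a pair drawn independently of the outcomes. Hence $V_{\rm all}=V_{\rm fix}$ under every process.*
2. *If $K\ge4$, then for every $\eta>0$ there is a process with $\operatorname{Var}\Theta>0$ such that*
$$
V_{\rm all}\ge(1-\eta)\operatorname{Var}\Theta,\qquad V_{\rm mask}\le\eta\operatorname{Var}\Theta .
$$

Part 1 turns maximality into global optimality for $K=2$ and $K=3$, the cases that Gupta and Kamble emphasize. Part 2 shows that no approximate version of this optimality survives a fourth price. The next result determines how much can be gained while keeping their loss.

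**Theorem 3 (Largest gain under two-point supervision).** *Under every process, $V_{\rm mask}\le\binom K2V_{\rm fix}$. For $K\ge7$, the constant cannot be reduced. For $3\le K\le6$, the best constant is at least $\binom{K-1}2$.*

In the example behind Theorem 2, the variance comes from a rare demand type. Our last result rules this out by comparing values with the range of $\Theta$.

**Theorem 4 (Sharp exponent for bounded parameters).** *Consider processes in which $\Theta$ lies in a ball of radius one, so that $\operatorname{Var}\Theta\le1$.*

1. *Every such process satisfies*
$$
V_{\rm fix}\ \ge\ \frac{V_{\rm all}^2}{\Lambda_K^2}\ \ge\ \frac{4V_{\rm all}^2}{K^2}\,4^{-K}.
$$
2. *For every $K\ge4$ and $\alpha\in(0,1)$, there is such a process in which a trainable one-bit message has value at least $1-2\alpha-100\cdot4^{-K}$, while*
$$
V_{\rm mask}\le\frac{50K^2}{\alpha}\,4^{-K}.
$$

*Consequently, for fixed $c\in(0,1)$ and $K\to\infty$, the infimum of $V_{\rm fix}$ over these processes subject to $V_{\rm all}\ge c$ is $4^{-K+O(\log K)}$. The same holds for $V_{\rm mask}$.*

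**Remark (Scope).** These theorems compare the conditional-mean targets of information designs. An estimator that combines several masked fits need not be such a target, and is outside the comparison.

## 6 Conclusion

With two or three prices per task, DCMOML with its best pair cannot be improved by any other trainable information design. With more prices, choosing the mask from the outcomes gives at most a quadratic gain in explained variance. Giving up masks can yield an unbounded gain, and an exponential one even when the parameters are bounded and the explained variance is of constant order.

The results concern population targets. The loss (3) has exponentially many signed terms, and we do not bound its variance. The new designs also use the exogeneity of all $K$ prices, whereas DCMOML needs only two. Finally, the extremal examples use large, discrete shocks whose laws differ across periods. The gap between $V_{\rm mask}$ and $V_{\rm all}$ under i.i.d. Gaussian shocks remains open, as does the exact constant in Theorem 3 for small $K$.

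## References

- Abramsky, S. and Brandenburger, A. (2011). The sheaf-theoretic structure of non-locality and contextuality. *New Journal of Physics* 13.
- Arellano, M. and Bonhomme, S. (2012). Identifying distributional characteristics in random coefficients panel data models. *Review of Economic Studies* 79.
- Batson, J. and Royer, L. (2019). Noise2Self: Blind denoising by self-supervision. *ICML*.
- Bogdanov, A., Ishai, Y., Viola, E. and Williamson, C. (2016). Bounded indistinguishability and the complexity of recovering secrets. *CRYPTO*.
- Botosaru, I. and Powell, J. L. (2026). Correlated random coefficient distributions in linear panel models. arXiv:2605.21367.
- Dirac, G. A. (1961). On rigid circuit graphs. *Abh. Math. Sem. Univ. Hamburg* 25.
- Gill, R. D., van der Laan, M. J. and Robins, J. M. (1997). Coarsening at random: Characterizations, conjectures, counter-examples. *First Seattle Symposium in Biostatistics*.
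- Gladkov, N. A., Kolesnikov, A. V. and Zimin, A. P. (2022). The multistochastic Monge–Kantorovich problem. *J. Math. Anal. Appl.* 506.
- Gupta, V. and Kamble, V. (2026). Causal multi-task demand learning. arXiv:2602.09969.
- Hoeffding, W. (1977). Some incomplete and boundedly complete families of distributions. *Annals of Statistics* 5.
- Huang, X. and Viola, E. (2022). Approximate degree, weight, and indistinguishability. *ACM Trans. Comput. Theory* 14.
- Hubička, J., Konečný, M. and Nešetřil, J. (2022). All those EPPA classes (strengthenings of the Herwig–Lascar theorem). *Trans. Amer. Math. Soc.* 375.
- Ignatiadis, N., Saha, S., Sun, D. L. and Muralidharan, O. (2023). Empirical Bayes mean estimation with nonparametric errors via order statistic regression on replicated data. *JASA* 118.
- Nisan, N. and Szegedy, M. (1994). On the degree of Boolean functions as real polynomials. *Computational Complexity* 4.
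- Otto, M. (2012). Highly acyclic groups, hypergraph covers, and the guarded fragment. *Journal of the ACM* 59.
- Rubin, D. B. (1976). Inference and missing data. *Biometrika* 63.
- Tachella, J. and Davies, M. (2026). Self-supervised learning from noisy and incomplete data. arXiv:2601.03244.
- Vorob'ev, N. N. (1962). Consistent families of measures and their extensions. *Theory Probab. Appl.* 7.

## A Illustrative example

Take prices $(1,2,3,4)$ and i.i.d. $\mathcal N(0,\tau^2)$ shocks. There are four equally likely types. Relative to a common baseline, their mean demand vectors are
$$
0,\qquad \frac{(0,1,2,3)}{\sqrt{13}},\qquad 10\cdot\mathbf 1,\qquad 10\cdot\mathbf 1+\frac{(-3,-1,1,3)}{\sqrt{18}} .
$$
Each is affine in price. The first two form a low-demand segment and the last two a high-demand segment.

Consider the mask that shows $D_4$, and also shows $D_3$ if $D_4<5$ and $D_1$ otherwise. It misreads the segment with probability at most $\Phi(-4/\tau)$. Within each segment, the two types are at distance $1$ on the intended visible coordinates. Its Bayes floor is thus $O(\Phi(-1/(2\tau)))$.

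For each of the six fixed visible pairs, some two types are at squared distance at most $9/13$. Testing between those two bounds the floor below by a constant times $\Phi(-\sqrt{9/13}/(2\tau))$. The ratio of DCMOML's floor to the mask's floor therefore diverges as $\tau\to0$.

## B Proofs of Main Results

**Conventions.** A *mixed difference* of $q$ in a set $S$ of coordinates is its integral against $\bigotimes_{j\in S}(\delta_{x_j}-\delta_{x'_j})$, with the other coordinates held fixed. On a general product set, "$0$" denotes a fixed base point in each factor.

**Lemma 1.** *The following are equivalent: (i) $q$ has order at most $K-2$; (ii) all its mixed differences in $K-1$ coordinates vanish; (iii) $q$ satisfies (2).*

*Proof.* Every set of $K-1$ coordinates meets every pair, so (i) implies (ii). Clearly (iii) implies (i).

Assume (ii). Möbius inversion gives
$$
q(d)=\sum_{S\subseteq[K]}\ \sum_{U\subseteq S}(-1)^{|S\setminus U|}\,q(d^{U^c\to0}).
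$$
The inner sum is a mixed difference in $S$, so it vanishes when $|S|\ge K-1$. In the remaining terms, $q(d^{M\to0})$ appears only for $|M|\ge2$, with coefficient $\sum_{i=0}^{|M|-2}(-1)^i\binom{|M|}i=c_M$. ∎

### Proof of Theorem 1

**Step 1: sufficiency in part 1.** Let $k\in A$ and $B\subseteq\{A(w)=A\}$. Since $\epsilon_k$ is independent of $D^{-A}$,
$$
\mathbb E[\epsilon_k\mathbf 1\{W\in B\}]=\mathbb E[\epsilon_kQ(B\mid D)]=0 .
$$
Hence $\mathbb E[D_\kappa\mid W,\kappa]=P_\kappa^\top g^*(W)$, where $g^*(W)=\mathbb E[\Theta\mid W]$. The excess loss of $g$ is then
$$
\tfrac12\,\mathbb E\sum_{k\in A(W)}\big(P_k^\top(g-g^*)(W)\big)^2 .
$$
The two prices differ, so this vanishes only if $g=g^*$ almost surely.

The functions $q_A(d)=Q(\{A(w)=A\}\mid d)$ form a mask. Given its message, we recover the design by drawing from $Q(\cdot\cap\{A(w)=A\}\mid d)/q_A(d)$, which depends only on $(A,d^{-A})$.

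**Step 2: necessity in part 1.** Let $A=\{a,b\}$ and $B\subseteq\{A(w)=A\}$. Choose $v$ with $P_a^\top v=1$ and $P_b^\top v=0$. If $\Theta\equiv\theta$, validity requires the loss of $\theta+tv\mathbf 1_B$ to be minimized at $t=0$. This gives $\mathbb E[\epsilon_aQ(B\mid D)]=0$.

Let $d$ and $d'$ differ only in coordinate $a$. Choose $\theta$ with $P_a^\top\theta=(d_a+d_a')/2$, and let $D_a$ be uniform on $\{d_a,d'_a\}$. Independently for each $j\ne a$, let $D_j=d_j$ with probability $1-\delta$, and put the remaining mass at the point that makes its mean $P_j^\top\theta$. This is a process. Since $\epsilon_aQ(B\mid D)$ is bounded uniformly in $\delta$, letting $\delta\to0$ yields $Q(B\mid d)=Q(B\mid d')$. The same argument applies to $b$.

**Step 3: sufficiency in part 2.** Identity (2) holds for every $Q(B\mid\cdot)$, and hence for $\bar g$. Also $\mathbb E[\widetilde\Theta_M\mid\Theta,D^{-M}]=\Theta$. Therefore
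$$
\mathbb E\,\ell_g(D)=\mathbb E\|g(W)\|^2-2\,\mathbb E[\bar g(D)^\top\Theta]=\mathbb E\|g(W)-\Theta\|^2-\mathbb E\|\Theta\|^2 .
$$

**Step 4: necessity in part 2.** Fix $B$ and $k$, write $q=Q(B\mid\cdot)$, and choose $v\ne0$ with $P_k^\top v=0$. For $g=v\mathbf 1_B$, the statistic $u=(\ell_{-g}-\ell_g)/4$ has mean $\mathbb E[q(D)v^\top\Theta]$. Taking $\Theta\equiv\theta$ gives
$$
\int u\,d\lambda=v^\top\theta\int q\,d\lambda,\qquad\lambda=\lambda_1\otimes\dots\otimes\lambda_K,\tag{4}
$$
whenever each $\lambda_j$ is a finitely supported probability measure with mean $P_j^\top\theta$.

By multilinearity, (4) extends to all finitely supported signed $\lambda_j$ with $\int(t-P_j^\top\theta)\,d\lambda_j(t)=0$. Indeed, adding one common atom to the positive and negative parts of $\lambda_j$ makes each a multiple of a probability measure with the required mean.

Now take $\lambda_k=\delta_{d_k}$ and, for $j\ne k$,
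$$
\lambda_j=\delta_{x_j}-\delta_{x'_j}-\tfrac1n\big(\delta_{n(x_j-x'_j)}-\delta_0\big).
$$
These $\lambda_j$ have zero mass and zero first moment. So (4) holds with this same $\lambda$ for every $\theta$ satisfying $P_k^\top\theta=d_k$. Comparing $\theta$ with $\theta+v$ gives $\int q\,d\lambda=0$. Since $q$ is bounded, letting $n\to\infty$ shows that its mixed differences in $[K]\setminus\{k\}$ vanish. Lemma 1 completes the proof. ∎

### Embedding finite examples in the demand model

A *finite example* is a joint law of $(Y,X_1,\dots,X_K)$, where $Y\in\{-1,0,1\}$ and each $X_k$ lies in a finite set. No independence is required. Define $v_{\rm fix}$ and $v_{\rm mask}$ as before, with $(Y,X)$ in place of $(\Theta,D)$. Formula (1) remains true, with $m_A=\mathbb E[Y\mid X^{-A}]$.

**Lemma 2.** *For every finite example and $\eta>0$, there is a process with bounded shocks and $\Theta$ in a ball of radius one such that:*

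- *$V_{\rm fix}$, $V_{\rm mask}$ and $\operatorname{Var}\Theta$ are within $\eta$ of $v_{\rm fix}$, $v_{\rm mask}$ and $\operatorname{Var}Y$, respectively;*
- *every kernel on $X$ of order at most $K-2$ gives a trainable design with the same messages and with value within $\eta$ of its value in the example.*

*Proof.* Code each $X_k$ as an integer, and put $X_0=Y$. Fix $\delta>0$. Choose reals $\gamma_0,\dots,\gamma_K$ that are linearly independent over $\mathbb Q$, with $\gamma_0$ just below one and the others near zero. We can arrange that $\xi=\sum_{j=0}^K\gamma_jX_j$ satisfies $|\xi|\le1$ and $|\xi-Y|\le\delta$.

Take any $\bar\theta$ and a unit vector $v$ with all $P_k^\top v\ne0$. Set
$$
\Theta=\bar\theta+\xi v,\qquad \epsilon_k=(P_k^\top v)\sum_{j\in\{0,\dots,K\}\setminus\{k\}}\gamma_jR_{kj},
$$
where the $R_{kj}$ are uniform on $\{-n,\dots,n\}$ and independent of each other and of $(Y,X)$. This is a process. By rational independence, observing $D_k$ is equivalent to observing $X_k$ together with the integers $N_{kj}=X_j+R_{kj}$, $j\ne k$.

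For any design, replacing $\xi$ by $Y$ changes the square root of the value by at most $\delta$, because conditional expectation is an $L^2$ contraction. The same holds for the standard deviation. It therefore suffices to compare values for $Y$.

Extend each decoding map $D_k\mapsto X_k$ to $\mathbb R$ by a constant off its finite domain. Composing a kernel on $X$ with these maps preserves its value for $Y$. It also preserves being a fixed pair, being a mask, and having order at most $K-2$. This proves the second claim and the lower bounds on $V_{\rm fix}$ and $V_{\rm mask}$.

For the upper bounds, let $t_n$ be the total variation distance between $(Y,X,N)$ and $(Y,X,R)$. The shifts $X_j$ are bounded, so $t_n\to0$. The value of any design for $Y$ equals
$$
\operatorname{Var}Y-\inf_{|g|\le1}\mathbb E[(Y-g(W))^2],
$$
so replacing $N$ by $R$ changes it by at most $4t_n$. After this replacement the target for pair $A$ is $\mathbb E[Y\mid X^{-A}]$. By (1), averaging a mask over $R$ then gives a mask on $X$ with the same value, and a fixed pair stays fixed. Take $\delta$ small and $n$ large. ∎

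### Proof of Theorem 2

**Step 1: at most three prices.** For $K=2$, Theorem 1 and (2) say that $Q(\cdot\mid d)$ is constant in $d$. For $K=3$, they give
$$
Q(\cdot\mid d)=\nu_1(d_1)+\nu_2(d_2)+\nu_3(d_3)-2\nu_0,
$$
where $\nu_k(t)=Q(\cdot\mid te_k)$ and $\nu_0=Q(\cdot\mid0)$.

Every family of finite nonnegative measures has a greatest lower bound in the lattice of signed measures. Let $\lambda_k$ be this bound for $\{\nu_k(t):t\in\mathbb R\}$. We have $\sum_k\nu_k(d_k)\ge2\nu_0$ for all $d$. Taking greatest lower bounds one coordinate at a time gives $\sum_k\lambda_k\ge2\nu_0$. Hence
$$
Q(\cdot\mid d)=\sum_{k=1}^3\big(\nu_k(d_k)-\lambda_k\big)+\Big(\sum_{k=1}^3\lambda_k-2\nu_0\Big)
$$
is a sum of four nonnegative measures whose masses do not depend on $d$.

Thus $Q$ is a mixture, with constant weights, of kernels that each read at most one outcome. It is therefore a garbling of a mask with constant $q_A$, whose value is at most $V_{\rm fix}$ by (1).

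**Step 2: at least four prices.** Let $x_1,\dots,x_{K-1}\in\{\pm1\}$, let $x_K$ be constant, and put $s=x_3\cdots x_{K-1}$. The function
$$
q(x)=\mathbf 1\{x_1=x_2=s\}=\tfrac14(1+x_1x_2+x_1s+x_2s)
$$
has order at most $K-2$. Draw $Y\sim\mathrm{Bernoulli}(\pi)$, and then draw $X$ uniformly from $\{q=Y\}$. The message $q(X)$ reveals $Y$, so its value is $\pi(1-\pi)$.

The set $\{q=0\}$ is three times as large as $\{q=1\}$. Flipping any coordinate $j\le K-1$ of a point in $\{q=1\}$ gives a point in $\{q=0\}$. Hence
$$
\mathbb P(Y=1\mid X^{-j})\le\frac{\pi}{\pi+(1-\pi)/3}\le3\pi .
$$
Every pair contains such a $j$, so $0\le m_A\le3\pi$. The target of any mask therefore lies in $[0,3\pi]$ and has mean $\pi$, which gives $v_{\rm mask}\le3\pi^2$. Take $\pi$ small and apply Lemma 2. ∎

### Proof of Theorem 3

The inequality follows from (1) and $q_A\le1$.

For sharpness, let $J$ be a uniformly random pair and let $S_1,\dots,S_K$ be independent fair signs. Put
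$$
X_k=(J,S_k),\qquad Y=\prod_{k\notin J}S_k .
$$
If $A\ne J$, hiding $A$ hides a factor of $Y$. So $m_A=Y\mathbf 1\{J=A\}$ and $v_{\rm fix}=1/\binom K2$. A mask that always hides $J$ has value one. It remains to define such a mask on the whole product set, where the first components of the $x_k$ may disagree.

Let $K\ge7$. Let $C_A$ be the set of $x$ such that $x_k$ has first component $A$ for every $k\in[K-2]\setminus A$. Two pairs cannot cover $[K-2]$, so the sets $C_A$ are disjoint. Membership in $C_A$ does not depend on the coordinates in $A$ or in $A_0=\{K-1,K\}$. Hence
$$
q_A=\mathbf 1_{C_A}\quad(A\ne A_0),\qquad q_{A_0}=1-\sum_{A\ne A_0}\mathbf 1_{C_A}
$$
is a mask. It hides $J$ because $X\in C_J$.

For $3\le K\le6$, draw $J$ uniformly from the pairs not containing $1$, and let the mask read $J$ from $X_1$. This gives the ratio $\binom{K-1}2$. Lemma 2 transfers both examples to the demand model. ∎

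### Consistent marginals with no small signed extension

Fix finite sets $\mathcal X_1,\dots,\mathcal X_K$. A *consistent family* assigns to each $U\subseteq[K]$ with $|U|\le K-2$ a probability law $\mu_U$ on $\prod_{k\in U}\mathcal X_k$, such that $\mu_{U'}$ is the marginal of $\mu_U$ whenever $U'\subseteq U$. An *extension* is a signed measure $\sigma$ on the full product with these marginals.

An extension always exists, namely
$$
\sum_{|M|\ge2}c_M\ \mu_{M^c}\otimes\delta_{0_M}.
$$
To check this, apply (2) to a function of $x_U$, integrate against $\mu_U$, and use consistency. This extension has $\ell_1$ norm at most $\Lambda_K$. The next lemma shows that this bound is nearly optimal.

**Lemma 3.** *For every $K\ge4$, there is a consistent family all of whose extensions satisfy*
$$
\|\sigma\|_1\ge\frac{\Lambda_K}{2K+2}\ge\frac{2^K}{10}.
$$

*Proof.* Call an induced cycle of length at least four a *hole*. We construct finite $K$-partite graphs $\Gamma_0,\Gamma_1,\dots$, each with a consistent family on its parts that is supported on cliques.

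**Step 1: the initial graph.** The vertices of $\Gamma_0$ are $(k,j)\in[K]\times[K-2]$, with parts indexed by $k$. Two vertices are adjacent when they differ in both entries. Every clique has at most $K-2$ vertices. Let $\mu_U$ be the law of a uniformly random injection $U\to[K-2]$. These laws are consistent and supported on cliques.

**Step 2: unwinding holes.** Given $\Gamma_i$, mark one edge in each hole. A vertex of $\Gamma_{i+1}$ is a pair $(y,b)$, where $y$ is a vertex of $\Gamma_i$ and $b$ assigns a bit $b(H)$ to each hole $H$ through $y$. It belongs to the same part as $y$.

Join $(y,b)$ and $(y',b')$ if $y$ and $y'$ are adjacent and, for every hole $H$ containing both,
$$
b(H)+b'(H)\equiv\mathbf 1\{yy'\text{ is the marked edge of }H\}\pmod2.\tag{5}
$$
To obtain the new $\mu_U$, draw a clique from the old $\mu_U$ and choose its bits uniformly subject to (5).

A clique meets a hole in at most two vertices. So the bits for different holes are independent, and each hole contributes at most two bits, each uniform, with one constraint when there are two. Deleting a vertex of the clique therefore leaves exactly the prescribed law on the remaining bits. The new family is consistent and supported on cliques.

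**Step 3: most levels have no holes.** Perform $n=\binom K23^K$ steps, and let $\mathcal X_k$ be part $k$ of $\Gamma_n$. For $x\in\prod_k\mathcal X_k$, let $G_i(x)$ be the graph on $[K]$ induced by the projections of $x_1,\dots,x_K$ to $\Gamma_i$. Then
$$
G_0(x)\supseteq G_1(x)\supseteq\dots\supseteq G_n(x).
$$
A hole in $G_i(x)$ is a hole of $\Gamma_i$. Summing (5) around it would give $0\equiv1$, so at least one of its edges is absent from $G_{i+1}(x)$. There are at most $\binom K2$ edges to lose. Hence, for every $x$, at most $\binom K2$ of the graphs $G_0(x),\dots,G_{n-1}(x)$ contain a hole.

**Step 4: a bounded test function.** For a graph $G$, put
$$
\chi(G)=\sum_{U\text{ a clique of }G}(-2)^{|U|},
$$
including the empty clique. On $K$ vertices, $|\chi(G)|\le3^K$.

Every nonempty graph without holes has a vertex whose neighbors form a clique (Dirac, 1961). If that vertex has $s$ neighbors, the cliques containing it contribute $-2(1-2)^s=\pm2$. Deleting such vertices one at a time gives $|\chi(G)|\le2K+1$ when $G$ has no holes. By Step 3, the function
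$$
\phi(x)=\frac1n\sum_{i=0}^{n-1}\chi(G_i(x))
$$
satisfies $|\phi|\le2K+1+\binom K23^K/n=2K+2$ everywhere.

**Step 5: its integral.** Let $\sigma$ be an extension of the family on $\Gamma_n$. A set $U$ with $|U|>K-2$ is never a clique of $G_i(x)$. For $|U|\le K-2$, the event that $U$ is a clique of $G_i(x)$ depends only on $x_U$ and has $\mu_U$-probability one. Therefore
$$
\int\phi\,d\sigma=\sum_{u=0}^{K-2}\binom Ku(-2)^u=(-1)^K-K(-2)^{K-1}-(-2)^K=(-1)^K\Lambda_K .
$$
Step 4 now gives $\|\sigma\|_1\ge\Lambda_K/(2K+2)$. This is at least $2^K(K-2)/(4K+4)$, which is at least $2^K/10$ for $K\ge4$. ∎

### Proof of Theorem 4

**Step 1: the guarantee for fixed pairs.** Let $\bar\theta$ be the center of the ball, and let $Q$ be trainable. Choose a version of $g(W)=\mathbb E[\Theta\mid W]-\bar\theta$ with $\|g\|\le1$ everywhere. Then $\|\bar g\|\le1$, and (2) gives
$$
V(Q)=\mathbb E\big[\bar g(D)^\top(\Theta-\mathbb E\Theta)\big]=\sum_{|M|\ge2}c_M\,\mathbb E\big[\bar g(D^{M\to0})^\top(\Theta-\mathbb E\Theta)\big].
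$$
In the term for $M$, choose a pair $A\subseteq M$ and condition on $D^{-A}$. The expectation is at most $\mathbb E\|m_A-\mathbb E\Theta\|\le\sqrt{V_{\rm fix}}$ in absolute value. Hence $V_{\rm all}\le\Lambda_K\sqrt{V_{\rm fix}}$. Since $\Lambda_K\le K2^{K-1}$, part 1 follows.

**Step 2: the example.** Take the family from Lemma 3, and let $\sigma$ be an extension of minimum norm $L\ge2^K/10$. Its total mass is one. The constraints on $\sigma$ fix precisely its integrals against functions of order at most $K-2$. Linear programming duality therefore gives such a function $q$ with
$$
|q|\le1\ \text{ everywhere},\qquad\int q\,d\sigma=L .
$$

Define a finite example as a mixture.

- With probability $1-\alpha$, draw $X$ from $|\sigma|/L$ and set $Y=\operatorname{sign}\sigma(X)$.
- With probability $\alpha$, draw a uniform pair $A$, draw $X^{-A}$ from $\mu_{A^c}$, and put the other two coordinates at their base points. Let $Y$ be an independent fair sign.

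For every $x$,
$$
\mathbb E[Y\mathbf 1\{X=x\}]=(1-\alpha)\,\sigma(x)/L.\tag{6}
$$
In particular, $0\le\mathbb EY\le1/L$.

**Step 3: one bit is informative.** Send $W=\pm1$ with probabilities $(1\pm q(X))/2$. This kernel has order at most $K-2$, and (6) gives $\mathbb E[WY]=1-\alpha$. By Cauchy–Schwarz,
$$
\operatorname{Var}\big(\mathbb E[Y\mid W]\big)\ge(1-\alpha)^2-L^{-2}>1-2\alpha-100\cdot4^{-K}.
$$

**Step 4: no mask is informative.** Fix a pair $A$ and a value $y$ of $X^{-A}$. Summing (6) over the hidden coordinates gives
$$
\mathbb E[Y\mathbf 1\{X^{-A}=y\}]=(1-\alpha)\,\mu_{A^c}(y)/L .
$$
The second mixture component ensures that $\mathbb P(X^{-A}=y)\ge\alpha\,\mu_{A^c}(y)/\binom K2$. Hence $0\le m_A\le\binom K2/(\alpha L)$ for every $A$.

The target of any mask lies in this same interval and has mean $\mathbb EY\le1/L$. Therefore
$$
v_{\rm mask}\le\frac{\binom K2}{\alpha L^2}<\frac{50K^2}{\alpha}\,4^{-K}.
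$$
The final inequalities in Steps 3 and 4 are strict, so Lemma 2 transfers both to the demand model. This proves part 2. The last assertion of the theorem follows from parts 1 and 2 with any fixed $\alpha<(1-c)/2$, together with $V_{\rm fix}\le V_{\rm mask}$. ∎
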